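# Optimal Scheduling of Multiclass Queueing Networks with Service Times of Infinite or Very Large Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study open multiclass networks of single-server stations with Bernoulli routing, nonpreemptive service, renewal arrivals of finite variance, and fixed loads below one. Service times need only have finite means. Holding costs are assumed not to increase, in expectation, along routes; end-to-end delay is the main example. If some service time has infinite variance, the least cost attainable up to time $t$ is asymptotic in probability to $\sum_j\psi_jZ_j(t)$. Here $Z_j(t)$ is a sum of squared service times at station $j$, and $\psi_j$ is the value of a fluid control problem. A nonidling, nonanticipative policy attains this cost. Knowledge of the future gives no first-order gain, provided that service times cannot be reordered within a node. For finite variances that grow within a uniformly integrable family, we obtain a Pollaczek–Khinchine formula for the optimal long-run average cost, with vanishing relative error. Monotone nonlinear costs are covered when the stations' shares of the variability converge. For one server, this gives a normalized form of the conservation laws of Klimov's model without second moments.

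**Keywords:** Stochastic Scheduling, Multiclass Networks, Achievable Region, Heavy Tails, Fluid Control.

## 1 Introduction

An open multiclass network has nodes $\mathcal N=\{1,\dots,N\}$, grouped into stations $\mathcal N_1,\dots,\mathcal N_J$ with one server each. Jobs arrive in a renewal stream, whose rate we normalize to one, and each joins node $i$ with probability $\lambda_i$. The $k$th service at node $i$ lasts $B_i(k)$ and cannot be interrupted. The job then moves to node $l$ with probability $p_{il}$, or leaves. With $J=1$ and Poisson arrivals this is the model of Klimov [15].

A *schedule* specifies when each service starts. It may leave servers idle and may depend on the whole future. It cannot reorder the service times or routing outcomes of a node. A policy is *admissible* if it is nonidling and uses only the past. For a schedule $u$, let $Q^u(t)$ be the vector of queue lengths, including jobs in service, and set
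$$Y^u(t):=\int_0^tQ^u(s)\,ds .$$
Thus $Y_i^u(t)$ is the total delay incurred at node $i$. We consider two problems for large $t$.

**Problem (L)** Minimize a linear cost $c\cdot Y^u(t)$.

**Problem (S)** Minimize a nonlinear function of the suitably normalized vector $Y^u(t)$.

For one server with Poisson arrivals, Klimov solved the first problem. The achievable mean delays form a polytope [10, 22], and Bhattacharya, Georgiadis and Tsoucas [9] solved the second problem on it for separable convex costs. Because measured service requirements are volatile, they took care to assume only a finite second moment. They noted that this is the limit for a formulation in terms of mean delays. With several stations much less is known. The achievable region method gives bounds [8, 16], Brownian models address heavy traffic [1, 13], and exact control of closed networks with routing decisions is EXP-complete [20].

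We show that beyond the second moment the network problem has an exact first-order solution at every fixed load. A service of length $x$ is an outage of its station. It creates a backlog of order $x$ that lasts for a time of order $x$, so its cost is of order $x^2$. When the variance is infinite, almost all of the cost comes from outages that do not interact, and each can be handled by solving a deterministic problem.

For costs that do not increase along routes, the optimal cost is therefore asymptotic to $\sum_j\psi_j(c)Z_j(t)$, and an admissible policy attains it (Theorems 1 and 2). No regularity of the tails is assumed. The estimates are uniform over uniformly integrable families of service times. They thus also identify the optimal long-run average cost when the variances are finite but large (Theorem 3). Theorems 4 and 6 treat Problem (S).

Our fluid problem is the classical one [2], and it has efficient approximation schemes [12]. Policies that track its solutions are known to be asymptotically optimal for clearing a large initial backlog [6, 7, 17], and it describes the relative value function at large states [19]. Those results do not determine the long-run cost. The principle of one long service followed by fluid motion underlies the tail asymptotics of uncontrolled networks [4, 5]. Fluid models with jumps have also been used to decide which queues have finite mean delay under Max-Weight scheduling [18, 21]. We use these ideas, but we know of no earlier result that identifies the optimal cost of a general network in either of our regimes.

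The results have limits. We give no rate of convergence and no uniformity in the load. Unlike the policy of [9], ours uses the arrival rates. With several stations, we do not treat costs that increase along routes.

The policy and the main results are in §2, and the proofs are in §3. A strong law used there is proved in §4, which also treats the single server. Two auxiliary lemmas are proved in the Appendix.

Inequalities between vectors are componentwise, $|\cdot|$ is the $\ell^1$ norm, and $\mathbf 1$ is the vector of ones. Processes are right continuous. Unless stated otherwise, $C$ denotes a constant that depends only on the *data* defined in §2.1 and may change from line to line.

## 2 A policy for volatile service times

### 2.1 Preliminaries

The network starts empty. Arrivals occur at times $t_k=\xi_1+\dots+\xi_k$, with $t_0=0$, and $A(t)$ counts them. After the $k$th service at node $i$ the job goes to $\Phi_i(k)$. The interarrival times, the entry nodes, and the sequences $B_i(\cdot)$ and $\Phi_i(\cdot)$ are i.i.d. and mutually independent. Put $P=(p_{il})$ and $R:=I-P^T$. We assume throughout:

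**(C.1)** $\xi_1>0$, $E\xi_1=1$ and $E\xi_1^2<\infty$.

**(C.2)** $R$ is invertible, and $\alpha:=R^{-1}\lambda>0$.

**(C.3)** $B_i(1)>0$, $\beta_i:=EB_i(1)<\infty$, and $\rho_j:=\sum_{i\in\mathcal N_j}\alpha_i\beta_i<1$ for all $j$.

Fix a function $\vartheta(y)\to0$ such that $E[B_i(1);B_i(1)>y]\le\vartheta(y)$ for all $i$ and $y$. The *data* are the partition into stations, $\lambda$, $P$, $\beta$, $E\xi_1^2$ and $\vartheta$. Networks with the same data can have arbitrarily large or infinite variances. Define
$$Z_j(t):=\sum_{i\in\mathcal N_j}\ \sum_{k\le\alpha_it}B_i(k)^2,\qquad Z(t):=\sum_jZ_j(t).$$

The costs we consider form the cone
$$\mathcal K:=\{c\in\mathbf R^N:\ c>0,\ c\ge Pc\}.$$
It contains $c=\mathbf 1$, and every positive weighting of end-to-end delays by job type when different types use different nodes. Write $y\preceq y'$ if $R^{-1}y\le R^{-1}y'$. Since $R^{-1}\ge0$, this is implied by $y\le y'$. Since $R^Tc\ge0$, it implies $c\cdot y\le c\cdot y'$ for $c\in\mathcal K$.

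For $i\in\mathcal N_j$, let $q_i^j$ be the probability that an arriving job reaches station $j$ and first does so at node $i$. Set $q^j_i=0$ for other $i$. Then $q^j$ is the fluid backlog left by an outage of unit length at station $j$. The vector $\bar q^j:=R^{-1}q^j$ gives the expected numbers of visits from the first visit to station $j$ onward. Hence
$$0\le\bar q^j\le\alpha,\qquad \bar q^j_i=\alpha_i\quad(i\in\mathcal N_j).\tag{1}$$

Let $\mathcal C:=\{r\ge0:\sum_{i\in\mathcal N_j}\beta_ir_i\le1\text{ for all }j\}$. A *recovery* for station $j$ is a measurable $r:[0,\infty)\to\mathcal C$ such that
$$q(t):=q^j+\lambda t-R\int_0^tr(s)\,ds\ \ge0,\qquad t\ge0.$$
Its *area* is $f:=\frac12q^j+\int_0^\infty q(t)\,dt$. Let $\psi_j(c)$ be the infimum of $c\cdot f$ over recoveries. Note that $\psi_j(c)\ge c\cdot q^j/2>0$.

**Lemma 1** *There is a $T$, depending only on the data, such that for every $j$ and $c\in\mathcal K$ the infimum $\psi_j(c)$ is attained by a recovery with $q=0$ on $[T,\infty)$.*

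The proof is in Appendix A. Let $\mathcal F_j$ be the set of areas of recoveries with $q=0$ on $[T,\infty)$. This set is convex and compact, and $\psi_j(c)=\min_{f\in\mathcal F_j}c\cdot f$ for $c\in\mathcal K$.

### 2.2 Optimal policy

Choose $f_j\in\mathcal F_j$ and a corresponding recovery $r^j$ for each station. Since $\rho_j<1$, there are positive integers $m_i$ and a $\kappa>0$ such that
$$\frac{m_i}{\sum_{l\in\mathcal N_j}m_l\beta_l}\ge(1+2\kappa)\alpha_i,\qquad i\in\mathcal N_j .\tag{2}$$
Choose $x_0$ so that
$$T\sum_i\frac{\vartheta(x_0)}{\beta_i}\le\frac{\kappa}{1+2\kappa}.\tag{3}$$
We regard $m_i$, $\kappa$ and $x_0$ as fixed functions of the data. Policy $\pi$ has three rules.

1. *Plans.* Suppose a service of length $x>x_0$ ends at station $j$ at time $\tau$. Unless a plan of size at least $x$ is in force, a plan of *size* $x$ and *length* $Tx$ starts. It is in force on $[\tau,\tau+Tx)$ unless a later plan replaces it. Simultaneous completions are treated one after another.

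2. *Tokens.* While this plan is in force, a token for node $i$ is issued whenever $\int_\tau^tr_i^j((s-\tau)/x)\,ds$ first reaches a positive integer. A free server reads and removes its station's tokens in order of issue until it finds one whose node is nonempty. It then serves that node. Unread tokens are discarded when the plan ends or is replaced.

3. *Round robin.* Each station has a cyclic list in which node $i$ appears $m_i$ times. A free server with no token left advances a pointer to the next entry whose node is nonempty, and serves that node. It idles only if its station is empty.

This policy is admissible. It does not use the second moments of the service times.

**Theorem 1** *Let $c\in\mathcal K$ and $0<\delta<1$. There is a constant $C_\delta$, depending only on $\delta$, $c$ and the data, such that almost surely the following hold for all sufficiently large $t$.*

*(a) Simultaneously for all schedules $u$,*
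$$c\cdot Y^u(t)\ \ge\ (1-\delta)\sum_j\psi_j(c)\,Z_j((1-\delta)t)-C_\delta t.$$

*(b) For any choice of $f_j\in\mathcal F_j$,*
$$Y^\pi(t)\ \preceq\ \sum_jZ_j((1+\delta)t)\,(f_j+\delta\mathbf 1)+C_\delta t\,\mathbf 1.$$

In the next two theorems, $c\in\mathcal K$ and $\pi$ uses areas with $c\cdot f_j=\psi_j(c)$.

**Theorem 2** *Suppose some service time has infinite variance. Then, in probability,*
$$\frac{\inf_uc\cdot Y^u(t)}{\sum_j\psi_j(c)Z_j(t)}\to1,\qquad\frac{c\cdot Y^\pi(t)}{\sum_j\psi_j(c)Z_j(t)}\to1.$$
*Moreover, for every $\delta>0$, almost surely for all large $t$,*
$$c\cdot Y^\pi(t)\le(1+\delta)\inf_uc\cdot Y^u((1+\delta)t).$$

When the variances are finite, set $v_j:=\sum_{i\in\mathcal N_j}\alpha_iE[B_i(1)^2]$ and $v:=\sum_jv_j$.

**Theorem 3** *Suppose $v<\infty$, and put $\Psi:=\sum_j\psi_j(c)v_j$. For every $\delta>0$ there is a $C_\delta$, depending only on $\delta$, $c$ and the data, such that almost surely*
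$$(1-\delta)\Psi-C_\delta\le\liminf_{t\to\infty}\ \inf_u\frac{c\cdot Y^u(t)}t\le\limsup_{t\to\infty}\frac{c\cdot Y^\pi(t)}t\le(1+\delta)\Psi+C_\delta.$$
*Thus, along networks with the same data and $v\to\infty$, both the optimal long-run average cost and the cost of $\pi$ are $(1+o(1))\Psi$.*

For a single queue with $c=1$ we have $\psi_1=1/(2(1-\rho_1))$, and $\Psi$ is the Pollaczek–Khinchine term.

As a network example, let station 1 have nodes 1 and 2, with $\beta_1=\beta_2$. Let station 2 have node 3, with $\beta_3\ge\beta_1$. Jobs enter at node 1 or 2, those served at node 2 proceed to node 3, and all others leave. Put $g_j=\rho_j/(1-\rho_j)$. In a recovery for station 1, the total fluid is at least $\max\{1-t/g_1,\ \lambda_2(1-t/g_2),\ 0\}$. This bound is attained by serving nodes 2 and 3 at rate $1/\beta_3$ while node 2 is nonempty and giving the remaining capacity to node 1. A recovery for station 2 is that of a single queue. Hence
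$$\psi_1(\mathbf 1)=\frac1{2(1-\rho_1)}+\frac{\lambda_2(g_2-g_1)^2}{2(g_2-\lambda_2g_1)}1\{g_2>g_1\},\qquad\psi_2(\mathbf 1)=\frac{\lambda_2}{2(1-\rho_2)}.$$

We turn to Problem (S). For weights $\chi_j\ge0$ summing to one, put $\mathcal A:=\sum_j\chi_j\mathcal F_j$. This set plays the role of the achievable region.

**Theorem 4** *Let $\phi:\mathbf R_+^N\to\mathbf R$ be continuous, nondecreasing for $\preceq$, and such that $\phi(y)\to\infty$ as $|y|\to\infty$. Let $f=\sum_j\chi_jf_j$ attain $\phi^*:=\min_{\mathcal A}\phi$, and let $\pi$ use these $f_j$.*

*(a) Suppose some service time has infinite variance and $Z_j(t)/Z(t)\to\chi_j$ in probability for all $j$. Then $\inf_u\phi(Y^u(t)/Z(t))$ and $\phi(Y^\pi(t)/Z(t))$ converge to $\phi^*$ in probability.*

*(b) Consider networks with the same data, finite $v\to\infty$, and $v_j/v\to\chi_j$. For each $\epsilon>0$ and all large $v$, almost surely for all large $t$,*
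$$\phi^*-\epsilon\le\inf_u\phi\big(Y^u(t)/(vt)\big)\le\phi\big(Y^\pi(t)/(vt)\big)\le\phi^*+\epsilon.$$

The hypothesis of (a) holds, for instance, if infinite variances occur at only one station. Convexity of $\phi$ is not needed. For homogeneous $\phi$, such as the largest weighted end-to-end delay, the normalization does not affect comparisons between schedules.

## 3 Optimality of policy $\pi$

### 3.1 Preliminaries

We first cut the input into pieces that do not depend on the schedule. The following device is borrowed from the theory of Jackson-type networks [3].

Let the arrivals pass through the empty network one at a time, each leaving before the next is admitted, and let them use the pairs $(B_i(k),\Phi_i(k))$ in order. Let $\Lambda_i(n)$ be the number of services at node $i$ used by the first $n$ arrivals. *Itinerary* $k$ consists of $\xi_k$, the entry node of arrival $k$, and the pairs that this arrival uses.

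Each itinerary reads only pairs that have not been read before, so the itineraries are i.i.d. Their lengths have geometric tails, and $E\Lambda(1)=\alpha$. Given all the routes, the service times are independent and have their original laws.

Let $G_{0i}(n)$ count the first $n$ arrivals that enter at node $i$. Let $G_{li}(k)$ count the first $k$ routings from node $l$ that lead to $i$. For any schedule, let $D_i(t)$ be the number of services completed at node $i$ by time $t$. Then
$$\Lambda_i(n)=G_{0i}(n)+\sum_lG_{li}(\Lambda_l(n)),\qquad Q_i(t)=G_{0i}(A(t))+\sum_lG_{li}(D_l(t))-D_i(t).$$
Induction over successive service starts shows that at most $\Lambda_i(A(t))$ services start at node $i$ by time $t$. So the *lag* $W(t):=\Lambda(A(t))-D(t)$ is nonnegative, and
$$Q_i(t)=W_i(t)-\sum_l\big[G_{li}(\Lambda_l(A(t)))-G_{li}(D_l(t))\big]\le W_i(t).\tag{4}$$

Put $\beta_i^0:=E[B_i(1);B_i(1)>x_0]$. The *discrepancy* $\Delta(m,n)$ of the itineraries in $(m,n]$ is the largest absolute sum of consecutive terms in any of the following sequences:

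- $\xi_k-1$ and $\Lambda_i(k)-\Lambda_i(k-1)-\alpha_i$, for $m<k\le n$;
- $B_i(k)-\beta_i$, $\ B_i(k)1\{B_i(k)>x_0\}-\beta_i^0$ and $1\{\Phi_i(k)=l\}-p_{il}$, for $\Lambda_i(m)<k\le\Lambda_i(n)$.

Discrepancy is subadditive over adjacent intervals. Replacing a service time $x$ by zero changes it by at most $x$.

Group the itineraries into consecutive *blocks* of $M$. In block $b$, let $x_b$ be the largest service time and $h_b$ the sum of the other service times. Let $\Delta_b'$ be the discrepancy of the block after $x_b$ is replaced by zero. Then $\ell_b:=x_b+\Delta'_b$ bounds the discrepancy of the block.

**Lemma 2** *As $M\to\infty$, $E\ell_1/M\to0$, uniformly over networks with the same data. Also $E[h_1^2+\Delta_1'^2]\le CM^2$.*

The proof is in Appendix B.

Fix $K\ge1$, and take $M$ so large that $KE\ell_1/M<1/2$. Cut the sequence of blocks into *clusters*. A cluster ends at the first block for which $K$ times the sum of its $\ell_b$ is at most its number of itineraries. Let $0=n_0<n_1<\cdots$ be the cluster ends, counted in itineraries. The cluster sizes are ladder epochs of a random walk with negative drift. They are i.i.d. with finite mean, so $n_{\nu+1}/n_\nu\to1$ almost surely.

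Every proper initial segment of blocks in a cluster violates the stopping inequality. Hence every final segment satisfies it. By subadditivity,
$$\Delta(m,n_\nu)\le(n_\nu-m+M)/K,\qquad0\le m\le n_\nu.\tag{5}$$

For the cluster $(n_{\nu-1},n_\nu]$ we use the following notation.

- $\mathcal T:=[t_{n_{\nu-1}},t_{n_\nu}]$ is its time window, and $L$ is the sum of its $\ell_b$.
- $x$ is its largest service time. We call this the *large service*. It belongs to node $i^*$, station $j$ and itinerary $k^*$.
- $e:=M+L-x$.

When $x$ is replaced by zero, the discrepancy of the cluster is at most $L-x$. The stopping rule gives $n_\nu-n_{\nu-1}\le KL+M$. Applied to the final segment that begins with the block of $k^*$, it gives $n_\nu-k^*+M\ge Kx$. Therefore
$$\operatorname{length}(\mathcal T)\le2K(x+e),\qquad t_{n_\nu}-t_{k^*}\ge Kx-e.\tag{6}$$

Under any schedule, let $\sigma\in[t_{k^*},\infty]$ be the time at which the large service starts. Until then $D_{i^*}<\Lambda_{i^*}(k^*)$, so
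$$W_{i^*}(t)\ge\alpha_{i^*}(t-t_{k^*})-Ce,\qquad t_{k^*}\le t\le\min\{\sigma,t_{n_\nu}\}.\tag{7}$$

### 3.2 A result on sums of squares

We need to know that most of $Z$ comes from clusters in which $e$ is small relative to $x$. This rests on the following strong law, proved in §4.1.

**Theorem 5** *Let $y_1,y_2,\dots$ be i.i.d. and nonnegative, with mean $\mu<1/2$. Cut the sequence into runs, each ending as soon as its sum is at most its number of terms. Let $\Sigma_s$ be the sum of run $s$, and let $b_s$ be the index of its last term. For every $\theta>0$, almost surely for all large $\nu$,*
$$\sum_{s\le\nu}\Sigma_s^2\le\frac{1+\theta}{1-2\mu}\sum_{b\le b_\nu}y_b^2+\theta b_\nu.$$

Let $\hat Z_j(n)$ be the sum of the squared service times at station $j$ in the first $n$ itineraries, and let $\hat Z:=\sum_j\hat Z_j$.

**Lemma 3** *Given $K$ and $\theta>0$, there are arbitrarily large $M$ and constants $C'$, depending only on $K$, $\theta$ and the data, with the following property. Almost surely, for all large $\nu$ and all $j$,*
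$$\sum e^2\le\theta\hat Z(n_\nu)+C'n_\nu,\qquad0\le\hat Z_j(n_\nu)-\sum\nolimits^{(j)}x^2\le\theta\hat Z(n_\nu)+C'n_\nu.$$
*The sums run over the first $\nu$ clusters, and $\sum^{(j)}$ is restricted to those whose large service is at station $j$.*

**Proof** Fix $\theta'>0$ and apply Theorem 5 to $y_b=K\ell_b/M$. By Lemma 2, for $M$ large we eventually have
$$\sum L^2\le(1+\theta')\sum\ell_b^2+Mn_\nu .$$
Also $\ell_b^2\le(1+\theta')x_b^2+(1+1/\theta')\Delta_b'^2$. By Lemma 2 and the strong law of large numbers, eventually $\sum(h_b^2+\Delta_b'^2)\le CMn_\nu$.

Within one cluster $\sum x_b^2\le xL$, so $(L-x)^2\le L^2-\sum x_b^2$. Summing over clusters gives
$$\sum(L-x)^2\le\big((1+\theta')^2-1\big)\hat Z(n_\nu)+C'n_\nu.$$
The first claim follows for small $\theta'$, because $e^2\le2M^2+2(L-x)^2$. For the second, note that the squares of all service times of a cluster other than the large one sum to at most $\sum h_b^2+(L-x)^2$. □

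### 3.3 Estimates for one cluster

The arguments in this subsection are deterministic.

An interval $(m,n]$ of itineraries *covers* a time window $[s_0,s_1]$ if $t_m\le s_0\le s_1\le t_n$ and $\Lambda(m)\le D(s_0)$. All services pending during the window then belong to these itineraries. For $z\ge1$, the window is *$z$-regular* if it has a cover whose discrepancy is at most $z$ after at most one service time is replaced by zero. That service, if there is one, is called *exceptional*. Subwindows of a $z$-regular window are $z$-regular, and $z$ may always be increased.

Let $s\le t$ lie in a $z$-regular window, and write $d_i:=D_i(t)-D_i(s)$. Every nonexceptional service and every interarrival time in the cover is at most $Cz$. The definition of discrepancy and (4) give the following facts.

**(R.1)** $|W_i(t)-W_i(s)-\alpha_i(t-s)+d_i|\le Cz$.

**(R.2)** $|Q(t)-RW(t)|\le Cz$.

**(R.3)** $\sum_{i\in\mathcal N_j}\beta_id_i\le t-s+Cz$ for every $j$.

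**(R.4)** If server $j$ works on nonexceptional services throughout $(s,t)$, then $\sum_{i\in\mathcal N_j}\beta_id_i\ge t-s-Cz$.

For (R.3), all but the first of the services completed at the station in $(s,t]$ lie inside $[s,t]$. For (R.4), those services and at most one more cover $(s,t)$.

From now on assume $K\ge2\max\{1,\max_i1/\alpha_i\}$.

**Lemma 4** *The following hold under any schedule.*

*(a) If $n$ is a cluster end and $0\le s\le t_n$, then $[s,t_n]$ is $z$-regular with no exceptional service, where $z=1+C(M+|W(s)|+t_n-s)/K$.*

*(b) If $s$ lies in the window of the cluster $(n_{\nu-1},n_\nu]$, then $[s,t_{n_\nu}]$ is $C(e+|W(s)|/K)$-regular, with the large service exceptional.*

**Proof** Let $n$ be a cluster end and let $s\ge0$. By (5), for $m\le n$,
$$t_n-t_m\ge\tfrac12(n-m-M),\qquad\tfrac12\alpha_i(n-m-M)\le\Lambda_i(n)-\Lambda_i(m)\le2\alpha_i(n-m+M).$$
Put $y:=M+|W(s)|+(t_n-s)^+$. The first inequality gives $n-A(s)\le Cy$. The last then gives $\Lambda_i(n)-D_i(s)\le Cy$.

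The two lower bounds now provide an $m$, possibly zero, with $n-m\le Cy$, $t_m\le s$ and $\Lambda(m)\le D(s)$. By (5), $\Delta(m,n)\le Cy/K$. This proves (a). For (b), take $n=n_{\nu-1}$ and use the cover $(m,n_\nu]$. □

The next comparison is a perturbed version of the contraction argument for the reflection map [14].

**Lemma 5** *On a $z$-regular window $[s_0,s_1]$, let $w$ be continuous, with $Rw\ge0$ and $W(s_0)\le w(s_0)+z\mathbf 1$. Suppose that*
$$d_i\ge\alpha_i(t-s)-w_i(t)+w_i(s)-z\quad\text{whenever }Q_i>0\text{ on }(s,t).\tag{8}$$
*Then $W\le w+Cz\mathbf 1$ on the window.*

**Proof** Let $y_i$ be the supremum of $(W_i-w_i)^+$ on the window. At a time when $Q_i=0$, (R.2) and $w\ge P^Tw$ give
$$W_i-w_i\le(P^Ty)_i+Cz.$$
Given $t$, let $s$ be the supremum of $s_0$ and of all such times up to $t$. The displayed bound also holds at $s$, because upward jumps of $W_i$ are at most $Cz$ by (R.1). By (8) and (R.1) it then holds at $t$. Thus $Ry\le Cz\mathbf 1$, and $R^{-1}\ge0$ finishes the proof. □

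We now consider $\pi$. Let $H(t)$ be $|W(t)|$ plus the full length of the plan in force at $t$, if there is one.

**Lemma 6** *The following hold under $\pi$.*

*(a) Let $[s,t]$ be $z$-regular, and let the plan in force at $s$, if any, have length at most $z$. Suppose that $Q_i>0$ on $(s,t)$. Suppose also that during $(s,t)$ the exceptional service is neither completed nor in progress at the station of $i$. Then*
$$d_i\ge(1+\kappa)\alpha_i(t-s)-Cz.$$

*(b) There is a constant $C_0\ge1$ with the following property. Let $[s_0,s_1]$ be $z$-regular, with no exceptional service in progress during $(s_0,s_1)$. Then $H\le C(H(s_0)+z)$ on the window, and $H(t)\le Cz$ for $s_0+C_0H(s_0)\le t\le s_1$.*

**Proof** (a) Let $\Theta$ be the total length of the plans in force at some time in $[s,t)$. Apart from the first, they are started by nonexceptional services longer than $x_0$. By (R.3) and (3),
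$$\Theta\le Cz+T\sum_l\beta_l^0d_l\le\frac\kappa{1+2\kappa}(t-s)+Cz.$$

Give weight $\beta_l$ to each token and each service at node $l$. Let $j$ be the station of $i$. Since recovery rates lie in $\mathcal C$, these plans issue tokens of total weight at most $\Theta$ at station $j$. The server is busy throughout $(s,t)$. By (R.4), the round robin services that it starts in $(s,t)$ have total weight at least $t-s-\Theta-Cz$.

The pointer never skips node $i$ during $(s,t)$, so it makes at most $d_i/m_i+C$ turns. That total weight is therefore at most $(d_i/m_i+C)\sum_{l\in\mathcal N_j}m_l\beta_l$. Now apply (2).

(b) Put $h=H(s_0)$. Plans started in $(s_0,s_1]$ have length at most $Cz$, and the initial plan is over by $s_0+h$. Until that time, (R.1) gives $W\le C_1h\alpha+Cz\mathbf 1$, where $C_1=1+\max_i1/\alpha_i$. From that time on, part (a) verifies (8), with $Cz$ in place of $z$, for
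$$w(t)=\big(C_1h-\kappa(t-s_0-h)\big)^+\alpha.$$
Since $R\alpha=\lambda\ge0$, Lemma 5 gives both claims, with $C_0=1+C_1/\kappa$. □

**Lemma 7** *If $K$ and $M$ exceed constants depending only on the data, then under $\pi$ we have $H(t_n)\le M$ at every cluster end $n$.*

**Proof** Put $\epsilon_0=1/(2C_0)$. Suppose that $y\ge M$ and that $H(s)\le\epsilon_0y$ at $s=(t_n-y)^+$. By Lemma 4(a), $[s,t_n]$ is $(1+Cy/K)$-regular with no exceptional service.

Either $s=0$ and $H(s)=0$, or $s+C_0H(s)\le t_n-y/2$. In both cases Lemma 6(b) gives
$$H(t)\le C(1+y/K)\le\epsilon_0y/2,\qquad(t_n-y/2)^+\le t\le t_n,$$
provided $K$ and $M$ are large. The supposition holds for $y=2^kM>t_n$. Halving $y$ repeatedly down to $M$ proves the lemma. □

For $0<\eta<1$, call a cluster *simple* if $e\le\eta x$.

**Lemma 8** *If $K$, $M$ and $1/\eta$ exceed constants depending only on the data, then under $\pi$ every cluster satisfies $|\int_{\mathcal T}Q|\le CK(x+e)^2$. Every simple cluster satisfies*
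$$\int_{\mathcal T}Q\ \preceq\ x^2(f_j+CK\eta\mathbf 1).$$

**Proof** By Lemmas 7 and 4(b), $\mathcal T$ is $Ce$-regular with the large service exceptional. It is therefore $C(x+e)$-regular with no exceptional service. Lemma 6(b), (4) and (6) give the first claim.

Now let the cluster be simple. We divide $\mathcal T$ into four periods.

*Before the outage.* Lemma 6(b) gives $H\le Ce$ up to time $\min\{\sigma,t_{n_\nu}\}$. By (7), this time is at most $t_{k^*}+Ce$. Take $K\ge T+2$ and $\eta$ small. Then (6) shows that $[\sigma,\sigma+(T+1)x]\subset\mathcal T$.

*The outage.* Put $\tau=\sigma+x$. Plans in force during $[\sigma,\tau)$ have length at most $Ce$. On $[\sigma,\tau]$ take $w(t)=(t-\sigma)\bar q^j$, so that $Rw\ge0$. By (1), condition (8) is trivial for $i\in\mathcal N_j$. For the other nodes it follows from Lemma 6(a). Hence $W\le w+Ce\mathbf 1$ by Lemma 5.

*The recovery.* Take $M>x_0$, so that $x>x_0$. All competing plans have size at most $Ce<x$. Thus a plan of size $x$ starts at $\tau$ and runs to its end.

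We claim that each station has at most $Ce$ unread tokens at any time $t$ during this plan. If it has any, let $s$ be the start of the current period in which it has unread tokens. Its server is busy during $(s,t)$, and each service started there consumes a token. By (R.4), tokens of weight at least $t-s-Ce$ have been consumed. Tokens of weight at most $t-s+C$ were issued in $[s,t]$. This proves the claim.

If $Q_i>0$ on an interval $(s,t)$ within the plan, every token for $i$ read in that interval starts a service. By the claim,
$$d_i\ge\int_s^tr_i^j((y-\tau)/x)\,dy-Ce.$$
This is (8) for $w(t)=xR^{-1}q((t-\tau)/x)$, where $q$ is the path of $r^j$. Since $w(\tau)=x\bar q^j$, Lemma 5 gives $W\le w+Ce\mathbf 1$ on $[\tau,\tau+Tx]$.

*After the recovery.* We have $H(\tau+Tx)\le Ce$. By Lemma 6(b), $H\le Ce$ on the rest of $\mathcal T$.

Integrating over the four periods and using (6) gives
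$$\int_{\mathcal T}W\le x^2R^{-1}f_j+CKxe\mathbf 1 .$$
The second claim follows from (R.2) and $R^{-1}\mathbf 1\ge\mathbf 1$. □

**Lemma 9** *Let $c\in\mathcal K$ and $\delta>0$. If $K$ and $1/\eta$ exceed constants depending only on $c$, $\delta$ and the data, then for every $M$, every schedule and every simple cluster,*
$$\int_{\mathcal T}c\cdot Q\ge(\psi_j(c)-\delta)x^2.$$

**Proof** In this proof $C$ may depend on $c$. Suppose there is a sequence of counterexamples with $K\to\infty$ and $e/x\to0$. We may assume that $j$ is fixed.

Lemma 4(b) and (R.2) give $|Q-RW|\le C(e+|W|/K)$ on $\mathcal T$. For large $K$ this implies $|W|\le C(|Q|+e)$. Since the cost on $\mathcal T$ is at most $Cx^2$,
$$\int_{\mathcal I}|W|\le C(x^2+eh)\quad\text{for every interval }\mathcal I\subset\mathcal T\text{ of length }h.\tag{9}$$
Together with (7), this gives $\min\{\sigma,t_{n_\nu}\}-t_{k^*}\le Cx$. By (6), $(t_{n_\nu}-\sigma)/x\to\infty$.

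The window $[\sigma,t_{n_\nu}]$ is $z$-regular with $z=C(e+|W(\sigma)|/K)$. By (R.1) and (R.3), $|W|\ge|W(\sigma)|/2-Cx$ on $[\sigma,\sigma+x]$. Then (9) gives $|W(\sigma)|\le Cx$, and hence $z=o(x)$.

The functions $(D(\sigma+xt)-D(\sigma))/x$ are nondecreasing and satisfy (R.3) with vanishing error. Along a subsequence they converge to $\int_0^tr$, where $r$ takes values in $\mathcal C$. Along a further subsequence, (R.1) and (R.2) give
$$\frac{W(\sigma+xt)}x\to w(t):=w(0)+\alpha t-\int_0^tr,\qquad\frac{Q(\sigma+xt)}x\to Rw(t)\ge0.$$
Here $w(0)\ge0$, and $r_i=0$ on $[0,1]$ for $i\in\mathcal N_j$. By Fatou's lemma,
$$\int_0^\infty c\cdot Rw(t)\,dt\le\psi_j(c)-\delta.\tag{10}$$

For $t\le1$, consider $y=w(t)-t\bar q^j$. By (1), $y_i\ge0$ for $i\in\mathcal N_j$. For the other nodes, $(Ry)_i\ge0$ because $q^j_i=0$. The negative part of $y$ therefore satisfies $y^-\le P^Ty^-$, so it vanishes. Thus $w(t)\ge t\bar q^j$ on $[0,1]$.

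Now take the componentwise minimum
$$\tilde w(t):=\min\{w(1+t),\ \bar q^j+\alpha t\}.$$
Then $\tilde w(0)=\bar q^j$. The inequality $w\ge P^Tw$ is preserved under minima, so $R\tilde w\ge0$. Almost everywhere, $\alpha_i-\tilde w_i'(t)$ equals $r_i(1+t)$ or $0$, so $\alpha-\tilde w'\in\mathcal C$. Hence $R\tilde w$ is the path of a recovery. Since $R^Tc\ge0$, the left side of (10) is at least
$$\tfrac12c\cdot q^j+\int_0^\infty c\cdot R\tilde w\ \ge\ \psi_j(c),$$
a contradiction. □

### 3.4 Proofs of Theorems 1–4

**Proof of Theorem 1** Here $C$ may depend on $c$. Fix a small $\delta'>0$ and choose the parameters in this order:

- $K$, as required by Lemmas 7–9, with $\delta'$ in Lemma 9;
- $\eta$, as required by Lemmas 8 and 9, with $K\eta\le\delta'$;
- $\theta:=\delta'\eta^2/K$;
- $M$, as in Lemma 3 and large enough for Lemmas 7 and 8.

A cluster that is not simple has $(x+e)^2\le4e^2/\eta^2$. Sum Lemmas 8 and 9 over the first $\nu$ clusters and apply Lemma 3. Almost surely, for all large $\nu$, with $n=n_\nu$ and for every schedule $u$,
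$$c\cdot Y^u(t_n)\ge\sum_j(\psi_j(c)-C\delta')\hat Z_j(n)-C''n,$$
$$Y^\pi(t_n)\preceq\sum_j\hat Z_j(n)(f_j+C\delta'\mathbf 1)+C''n\mathbf 1.$$
The constant $C''$ depends only on $\delta'$, $c$ and the data.

Almost surely $t_n/n\to1$, $\Lambda(n)/n\to\alpha$ and $n_{\nu+1}/n_\nu\to1$. So for large $t\in[t_{n_\nu},t_{n_{\nu+1}})$,
$$Z_j((1-\delta)t)\le\hat Z_j(n_\nu)\le\hat Z_j(n_{\nu+1})\le Z_j((1+\delta)t).$$
Since $Y^u$ is nondecreasing and $\psi_j(c)>0$, a sufficiently small $\delta'$ gives (a) and (b). □

**Proof of Theorem 2** Infinite variance implies $Z(t)/t\to\infty$ almost surely, so the terms $C_\delta t$ are negligible. The last claim follows from Theorem 1 applied with a smaller $\delta$.

The service times at each node are exchangeable, so
$$\limsup_{t\to\infty}E\left[\frac{Z((1+\delta)t)-Z((1-\delta)t)}{Z((1+\delta)t)}\right]\le2N\delta.\tag{11}$$
Theorem 1, (11) and Markov's inequality give the limits in probability on letting $\delta\to0$. □

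**Proof of Theorem 3** Divide the bounds of Theorem 1 by $t$, use $Z_j(t)/t\to v_j$, and rename $\delta$. □

**Proof of Theorem 4** Let $\zeta$ denote $Z(t)$ in case (a) and $vt$ in case (b). For each $c\in\mathcal K$ and $\epsilon'>0$, Theorem 1 gives
$$\inf_uc\cdot Y^u(t)/\zeta\ge\min_{y\in\mathcal A}c\cdot y-\epsilon',\qquad Y^\pi(t)/\zeta\preceq f+\epsilon'\mathbf 1.\tag{12}$$
In case (a) this holds with probability tending to one, by (11). In case (b) it holds for large $v$, almost surely for all large $t$. The upper bounds in the theorem follow from the continuity and monotonicity of $\phi$.

For the lower bounds, the compact set $\{y\ge0:\phi(y)\le\phi^*-\epsilon\}$ is disjoint from the closed convex set $\mathcal A+R\mathbf R_+^N$. Each of its points is strictly separated from that set by some $c$ with $R^Tc\ge0$. Because $\mathcal A$ is compact, we may perturb $c$ so that $R^Tc>0$, and then $c\in\mathcal K$. By compactness, finitely many such $c$ and one $\epsilon'$ suffice. The first inequality in (12) then excludes the whole set. □

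## 4 A strong law and the single server

### 4.1 Proof of Theorem 5

As in [9], we truncate in order to avoid second moments. Here the truncation level is determined by the current run.

Let $V_b$ be the sum of the terms that precede $y_b$ in its run. Let $\Gamma_b$ be $V_b^2$ plus the squares of the sums of all earlier runs. Both are determined by $y_1,\dots,y_{b-1}$, and $\Gamma_b$ is nondecreasing.

If $y_b$ is preceded by $k\ge1$ terms of its run, then $V_b>k$. The sum of the $V_{b'}$ over that run up to $b$ is therefore at most $kV_b\le V_b^2$. Hence
$$U_b:=\sum_{b'\le b}V_{b'}\le\Gamma_b.\tag{13}$$

Fix $0<\theta'<1$. Then
$$V_by_b\le\theta'y_b^2+V_b\min\{y_b,V_b/\theta'\}.\tag{14}$$
Let $X_b$ be the last term in (14) minus its conditional mean given $y_1,\dots,y_{b-1}$. That mean is at most $\mu V_b$. Define
$$g(s):=s^{-3/2}E\min\{y_1^2,s\}.$$
This function is nonincreasing. By Fubini's theorem, $\int_0^\infty g(s)\,ds=4\mu$.

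The martingale differences $X_b/(b+\Gamma_b)$ are bounded. They vanish when $V_b=0$. Otherwise, by $V_b^2\le\Gamma_b$ and (13), their conditional variances are at most
$$\frac{V_b^2\,E\min\{y_1^2,s\}\big|_{s=\Gamma_b}}{\theta'^2\,\Gamma_b^2}\le\frac{V_b\,g(\Gamma_b)}{\theta'^2}\le\frac1{\theta'^2}\int_{U_{b-1}}^{U_b}g(s)\,ds.$$
These bounds sum to at most $4\mu/\theta'^2$. So $\sum_bX_b/(b+\Gamma_b)$ converges almost surely, and Kronecker's lemma gives $\sum_{b'\le b}X_{b'}=o(b+\Gamma_b)$.

Put $\Xi:=\sum_{s\le\nu}\Sigma_s^2$, so that $\Gamma_{b_\nu}\le\Xi$. Expand the squares and use (13) and (14). With sums over $b\le b_\nu$,
$$\Xi=\sum y_b^2+2\sum V_by_b\le(1+2\theta')\sum y_b^2+2\mu\Xi+o(b_\nu+\Xi).$$
Taking $\theta'<\theta/2$ and rearranging proves the theorem. □

### 4.2 A variant of Theorem 4

With one station, the restriction on the costs can be removed and the region is explicit. For $S\subseteq\mathcal N$ let $a^S:=(I-P_{SS})^{-1}\beta_S$, extended by zero outside $S$. These are the coefficients in the conservation laws of [9, 22]. Put $\rho_S:=a^S\cdot\lambda$, so that $\rho_S\le\rho_{\mathcal N}=\rho_1<1$. Define
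$$\mathcal B:=\Big\{y:\ a^S\cdot y\ge\frac{\rho_S}{2(1-\rho_S)}\text{ for all }S,\text{ with equality for }S=\mathcal N\Big\}.$$

**Theorem 6** *Let $J=1$. Then $\mathcal B\subseteq\mathcal F_1$, and Theorem 1(a) holds for every $c>0$, with $\psi_1(c)=\min_{y\in\mathcal B}c\cdot y$. If some service time has infinite variance, the following also hold.*

*(a) For each $f\in\mathcal B$, policy $\pi$ with $f_1=f$ satisfies $Y^\pi(t)/Z(t)\to f$ in probability.*

*(b) The conclusion of Theorem 4(a) holds with $\mathcal A=\mathcal B$ for every continuous $\phi$ that is nondecreasing in each coordinate and tends to infinity with $|y|$.*

**Proof** Here $q^1=\lambda$. The vector $R^Ta^S$ equals $\beta$ on $S$ and is nonpositive elsewhere. Along any fluid path, therefore,
$$\frac d{dt}\,a^S\cdot q\ge\rho_S-1,\tag{15}$$
with equality if $r$ is supported in $S$ and $\beta\cdot r=1$. If $q(0)\ge\lambda$, it follows that
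$$a^S\cdot\Big(\tfrac12\lambda+\int_0^\infty q\Big)\ge\frac{\rho_S}2+\frac{\rho_S^2}{2(1-\rho_S)}=\frac{\rho_S}{2(1-\rho_S)}.\tag{16}$$

Take any ordering of the nodes, say $1,\dots,N$, and put $S_k=\{1,\dots,k\}$. We construct its priority recovery. In phase $k$, nodes $1,\dots,k-1$ are empty. Use rates supported in $S_k$ with $r_i=\lambda_i+\sum_lp_{li}r_l$ for $i<k$ and $\beta\cdot r=1$. Such rates exist, because $\beta\cdot r$ is affine and increasing in $r_k$ and equals $\rho_{S_{k-1}}<1$ at $r_k=0$. The phase ends when node $k$ is empty.

Equality holds in (15) for $S_k$ until phase $k$ ends, and $a^{S_k}\cdot q=0$ afterwards. So equality holds in (16) for $S_1,\dots,S_N$. The path reaches zero at time $\rho_1/(1-\rho_1)$, and we keep it there with $r=\alpha$. By (15), no recovery reaches zero sooner, so this time is at most $T$. The area thus lies in $\mathcal B\cap\mathcal F_1$.

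Klimov's algorithm [15] (Algorithm (A.1) of [9]) writes any $c\in\mathbf R^N$ as $\sum_k\gamma_ka^{S_k}$ for some ordering, with $\gamma_k\ge0$ for $k<N$. If $c>0$, then also $\gamma_N>0$. Every linear function is therefore minimized over $\mathcal B$ at the area of a priority recovery. Hence $\mathcal B$ is the convex hull of these areas, and $\mathcal B\subseteq\mathcal F_1$. By (16), $\psi_1(c)=\min_{\mathcal B}c\cdot y$ for $c>0$.

The proof of Lemma 9 uses $c\ge Pc$ only after (10). With one station, its limit path satisfies $Rw(t)\ge\lambda t$ on $[0,1]$. Applying (16) to $Rw(1+\cdot)$ then contradicts (10) for every $c>0$. So Theorem 1(a) holds for all such $c$.

For (a), put $y=R^{-1}(Y^\pi(t)/Z(t)-f)$. By Theorem 1(b) and (11), the positive part of $y$ tends to zero in probability. Since $R^Ta^{\mathcal N}=\beta$, Theorem 1(a) with $c=a^{\mathcal N}$ shows that the negative part of $\beta\cdot y$ does too. As $\beta>0$, we get $y\to0$.

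Part (b) follows from (a) and the separation argument of Theorem 4, applied to $\mathcal B+\mathbf R_+^N$. □

## APPENDIX

### A Proof of Lemma 1

Choose $\epsilon>0$ so that $\alpha+\epsilon R^{-1}\mathbf e_i\in\mathcal C$ for every unit vector $\mathbf e_i$. These rates empty node $i$ at speed $\epsilon$ and leave the other fluid levels unchanged.

For $y\ge0$, let $V(y)$ be the infimum of $\int_0^\infty c\cdot q$ over fluid paths starting at $y$. Put $y_{[\gamma]}:=\sum_{i:c_i\ge\gamma}y_i$. Emptying the nodes one at a time, in decreasing order of $c_i$, gives
$$V(y)\le\frac1\epsilon\sum_ic_iy_iy_{[c_i]}\le\frac N\epsilon\max_ic_iy_{[c_i]}^2.\tag{17}$$

The infimum is attained, by the Arzelà–Ascoli theorem and Fatou's lemma. Let $q$ be optimal from $q^j$, and put $F(t):=\int_t^\infty c\cdot q=V(q(t))$. Note that $|q(t)|\le1+t$.

Suppose $F(t)>0$, and let $\gamma=c_i$ attain the maximum in (17) at $y=q(t)$. Then
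$$-F'(t)\ge\gamma\,q(t)_{[\gamma]}\ge\sqrt{\epsilon\gamma F(t)/N},\qquad\gamma\ge\frac{\epsilon F(t)}{N(1+t)^2}.$$
Let $\gamma_*(t)$ be the smallest of the $c_i$ that is at least $\epsilon F(t)/(N(1+t)^2)$. Then $\gamma_*$ is nonincreasing and $(\sqrt F)'\le-\frac12\sqrt{\epsilon\gamma_*/N}$.

If $\gamma_*$ is constant on $[s,t]$ and $F(t)>0$, then
$$\tfrac12(t-s)\sqrt{\epsilon\gamma_*/N}\le\sqrt{F(s)}\le(1+s)\sqrt{N\gamma_*/\epsilon}.$$
Hence $1+t\le(1+2N/\epsilon)(1+s)$. Since $\gamma_*$ takes at most $N$ values, $F$ vanishes by time $T:=(1+2N/\epsilon)^N$, and so does $q$. □

### B Proof of Lemma 2

We have $\ell_1\le2x_1+\Delta(0,M)$. For $y\ge1$, $Ex_1\le y+CM\vartheta(y)$.

By Doob's inequality, the two sequences indexed by itineraries contribute at most $C\sqrt M$ to $E\Delta(0,M)$. The same bound holds for the routing sequences, by the inequalities of Doob and the identity of Wald. Indeed, $\Lambda_i(M)$ has mean $\alpha_iM$ and is a stopping time for $\Phi_i(\cdot)$ once all other sequences are revealed.

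The service times are independent of $\Lambda(M)$. Split each of them according to whether it exceeds $y$. The bounded parts contribute at most $Cy\sqrt M$, and the remaining parts at most $CM\vartheta(y)$. Thus
$$E\ell_1/M\le C\big(y/\sqrt M+\vartheta(y)\big).$$
Taking $y=M^{1/4}$ proves the first claim.

For the second claim, the square of each service time other than the largest is at most its product with the largest. So $h_1^2$ is at most the sum of the products $BB'$ over ordered pairs of distinct services in the block. Conditioning on the routes gives
$$Eh_1^2\le\max_i\beta_i^2\,E|\Lambda(M)|^2\le CM^2 .$$
Finally, $\Delta_1'\le h_1+C(t_M+M+|\Lambda(M)|)$, and (C.1) completes the proof. □
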